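\documentclass[11pt,reqno]{amsproc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remarks}[theorem]{Remarks}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\lr}{\leftrightarrow}

\begin{document}

\title[Majority hierarchies]{Fair weights for majority hierarchies\\ of planar Ising voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state may determine its vote in a council through a hierarchy of local majorities instead of a referendum. We ask what its fair weight is in that case. The voters follow the nearest-neighbor Ising model on $\Z^2$, and at each tier $b\times b$ delegates elect one delegate, where $b\ge3$ is any odd number. We find the order of the fair weight, uniformly in the number of tiers and in the coupling $J$ on compact subsets of $(0,\infty)$. For $N$ voters and fixed $J<J_c$ the order is $N^\gamma$ with $\gamma<1/2$. At $J_c$ it is $N^{15/16}$, so that arbitrarily many tiers cost only a bounded factor. Above $J_c$ nothing is lost asymptotically. The main step is to show that majority-rule renormalization of the critical model, including the $3\times3$ rule, preserves the two-point decay $|x|^{-1/4}$ with constants independent of the number of iterations. We do not prove that the critical iterates converge.
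\end{abstract}

\section{Introduction}

Many organizations reach their decisions in stages. Neighborhoods send delegates to a district assembly, the districts send delegates to a regional assembly, and so on. At every stage the size of the majority is forgotten and only its direction is passed on. How many people does the delegate at the top still represent?

Kirsch \cite{Ki} gave a precise meaning to the number of people a delegate represents. It is the expected number of voters who agree with the delegate minus the number who disagree. For independent states this is the voting weight which brings a council closest to the popular vote. If the delegate follows a referendum, the weight is the expected margin. It is of order $\sqrt N$ for $N$ independent voters, and it jumps from order $\sqrt N$ to order $N$ when a mean-field interaction crosses its critical value. Further correlated models are studied in \cite{KL,KT}, and Grimmett \cite[Appendix B]{Gr} discusses the Ising model on a lattice. In all of this work the delegate follows the majority of the whole state.

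Hierarchies of majorities are well understood for \emph{independent} voters, see Galam \cite{Ga} and also \cite{BK,McC}. There each tier costs a fixed factor, and the top delegate becomes uncorrelated with the popular vote. H\"aggstr\"om, Kalai and Mossel \cite{HKM} use iterated majority in an example with dependent voters, in which the dependence runs along the tree of the hierarchy itself.

In this note the voters live in the plane and are influenced by their neighbors, regardless of district borders. We use the Ising model on $\Z^2$ and assemblies of $b\times b$ delegates, with $b\ge3$ odd and fixed. We show that the top delegate keeps a positive fraction of the weight of a referendum, however many tiers there are, \emph{if and only if} the coupling $J$ is at least the critical coupling $J_c$. Slightly below $J_c$ a society can afford $\log_b\frac1{J_c-J}+O(1)$ tiers before the loss sets in.

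The passage from one tier to the next is the majority-rule block spin transformation of statistical physics \cite{Ka,NvL}. The textbook picture says that its iterates become independent above the critical temperature, become unanimous below it, and stay critical at it. Most rigorous work asks whether a renormalized Hamiltonian exists. At criticality it concerns a single step of particular transformations, see \cite{EFS,HK} and the introduction of \cite{Ke}. Arz \cite{Arz} proves convergence to trivial fixed points away from criticality for certain transformations, using a cluster representation. We work with the renormalized measures and obtain estimates that are uniform in the number of steps, at and near the critical point. The blocks need not be large. We know of no earlier proof that the critical flow of the $3\times3$ rule avoids the trivial fixed points.

The argument has no small parameter. It shows instead that a loss of correlation corrects itself. If the delegates of some tier hardly react to distant voters, then a bounded number of tiers later they are almost independent. A majority of almost independent delegates amplifies a small common bias by a factor close to $0.8\,b$. Critical correlations lose only a factor $b^{1/8}$ per tier, so the reaction must grow again.

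Section \ref{sec:model} describes the hierarchy. Section \ref{sec:block} contains the result on the delegates and Section \ref{sec:weights} the results on the weights. The proofs are collected in three appendices.

\section{The hierarchical model}\label{sec:model}

At each $z\in\Z^2$ there is a voter with vote $X_z\in\{-1,1\}$. We fix an odd number $b\ge3$ and put $n=b^2$. The \emph{$k$-districts} are the squares
\[
B_k(x)=b^kx+\{0,\dots,b^k-1\}^2,\qquad x\in\Z^2 .
\]
A $(k+1)$-district consists of $n$ $k$-districts, its \emph{children}. The delegate of $B_k(x)$ casts a vote $\xi^k_x$. We set $\xi^0_x=X_x$, and $\xi^{k+1}_x$ is the majority of the votes of the children of $B_{k+1}(x)$.

A state with $k$ tiers is the district $B_k(0)$. We write
\[
L=b^k,\qquad N=L^2,\qquad S_k=\sum_{z\in B_k(0)}X_z
\]
for its side, its population and its popular vote.

As in \cite{Ki}, the law of the votes is a \emph{voting measure}, which means that it is invariant under $X\mapsto-X$. Suppose that independent states with popular votes $S_\nu$ and delegates $\xi_\nu$ form a council with weights $w_\nu$. Then
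\[
\E\Big(\sum_\nu S_\nu-\sum_\nu w_\nu\xi_\nu\Big)^2=\sum_\nu\E(S_\nu-w_\nu\xi_\nu)^2
\]
is minimal for $w_\nu=\E(\xi_\nu S_\nu)$. This is the computation of \cite[Theorem 2.1]{Ki}, in the normalization of \cite[Proposition 3.3]{Gr}. The \emph{fair weight} of our state is therefore
\begin{equation}
w_k=\E(\xi^k_0\,S_k).
\end{equation}
With a referendum it would be $\E|S_k|$, which is at least $w_k$.

We need three constants:
\begin{equation}
p=2^{-(n-1)}\binom{n-1}{(n-1)/2},\qquad \lambda=np,\qquad \gamma=\frac{\log\lambda}{\log n}.
\end{equation}
Here $p$ is the probability that $n-1$ fair coins are tied. It is also the coefficient of each linear term in the multilinear expansion of the majority function. Parseval's identity gives $np^2<1$, and the bound $\binom{2t}{t}4^{-t}\ge1/(2\sqrt t)$ gives $\lambda\ge b/\sqrt2$. Hence
\begin{equation}\label{eq:lambda}
b^{1/8}<\lambda<b,\qquad bp=b^{2\gamma-1}<1 .
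\end{equation}
For independent voters $\E(\xi^k_0X_z)=p^k$ for every $z\in B_k(0)$, so that $w_k=N^\gamma$. For $b=3$ we have $\lambda=315/128$ and $\gamma\approx0.41$.

\section{Delegates as block spins}\label{sec:block}

From now on the votes have the energy $-J\sum X_zX_{z'}$, where $J>0$ and the sum runs over the nearest-neighbor edges of $\Z^2$. Let $\mu^+_\Lambda$ be the Gibbs measure in a finite set $\Lambda$ when all voters outside $\Lambda$ vote `yes'. Let $\mu^+$ be its limit as $\Lambda\uparrow\Z^2$, and define $\mu^-$ likewise. Our voting measure is
\[
\P=\tfrac12(\mu^++\mu^-).
\]
The magnetization $m^*=\mu^+(X_0)$ is positive exactly for $J>J_c=\frac12\log(1+\sqrt2)$. The correlation length is of order
\[
R=1+|J-J_c|^{-1}\qquad(R=\infty\text{ for }J=J_c).
\]

\emph{Throughout, $J$ lies in an arbitrary fixed compact interval $I\subset(0,\infty)$.} Positive constants $c,C$ may depend on $b$ and $I$, and on parameters $A$ and $\varepsilon$ where these occur. They do not depend on $J$, on $k$ or on positions. We write $u\asymp v$ for $cv\le u\le Cv$, and $|x|$ for the maximum norm.

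The largest bias that the rest of the world can impose on a delegate of tier $k$ is
\[
\theta_k=\mu^+_{B_k(0)}(\xi^k_0)=\sup\big|\E\big(\xi^k_0\mid X_z,\ z\notin B_k(0)\big)\big| .
\]

\begin{theorem}\label{th:flow}
Let $b\ge3$ be odd and $L=b^k$.
\begin{enumerate}
\item Let $A\ge1$. If $L\le AR$, then $c\le\theta_k\le1-c$. If $x\ne y$ and $L|x-y|\le AR$, then
\begin{equation}\label{eq:twopoint}
\E(\xi^k_x\,\xi^k_y)\asymp|x-y|^{-1/4}.
\end{equation}
For $J=J_c$ these bounds hold for all $k$ and all $x\neq y$.
\item If $J<J_c$ and $L\ge R$, then $\theta_k\le C\,(R/L)^{1-2\gamma}$.
\item For every $\varepsilon>0$ there is an $A$ such that $\mu^+(\xi^k_0)\ge1-\varepsilon$ whenever $J>J_c$ and $L\ge AR$.
\end{enumerate}
\end{theorem}

\begin{remarks}\rm~
\begin{enumerate}
\item The delegates look critical during the first $\log_bR+O(1)$ tiers. After that their law tends to independent fair voting if $J<J_c$, and to unanimity if $J>J_c$.
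\item The map from the law of one tier to the law of the next is affine and weakly continuous. At $J_c$, every limit point of the Ces\`aro means of the laws of $\xi^0,\xi^1,\dots$ is therefore a fixed point which satisfies \eqref{eq:twopoint}. We do not claim that it is unique or ergodic, or that the laws themselves converge.
\end{enumerate}
\end{remarks}

\section{The fair weights}\label{sec:weights}

Up to the correlation length the weight grows with the critical exponent. Beyond it, the weight grows as for independent voters or as for unanimous voters.

\begin{theorem}\label{th:weights}
For every odd $b\ge3$, uniformly in $k\ge0$ and $J\in I$,
\[
w_k\asymp
\begin{cases}
L^{15/8}&\text{if }L\le R,\\
R^{15/8}\,(L/R)^{2\gamma}&\text{if }L\ge R\text{ and }J<J_c,\\
R^{15/8}\,(L/R)^{2}&\text{if }L\ge R\text{ and }J>J_c.
\end{cases}
\]
\end{theorem}

For a fixed coupling we can compare the hierarchy with a referendum.

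\begin{theorem}\label{th:fixed}
Let $b\ge3$ be odd and let $J>0$ be fixed.
\begin{enumerate}
\item If $J<J_c$, then $w_k/N^\gamma$ has a finite positive limit as $k\to\infty$, and $w_k/\E|S_k|\to0$.
\item If $J=J_c$, then $w_k\asymp N^{15/16}$ and
\[
c\le\frac{w_k}{\E|S_k|}\le1-c\qquad\text{for all }k\ge2 .
\]
\item If $J>J_c$, then $w_k/N\to m^*$ and $w_k/\E|S_k|\to1$.
\end{enumerate}
\end{theorem}

\section{Conclusions}

The fair weight of a state depends on its internal procedure as well as on the correlations between its citizens. With weak interaction, a square-root weight is far too large for a state with a deep hierarchy. With strong interaction the procedure is asymptotically irrelevant. At the critical point the hierarchy distorts the popular vote, but the distortions of the single tiers do not accumulate.

The proof uses the dimension twice. It needs the crossing estimates of the planar model. It also needs the inequality $bp<1$, which says that the delegates along the border of a district cannot decide its vote. The corresponding inequality fails for cubes in three or more dimensions, and we have no result there.

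\section{Appendix 1: Estimates for all couplings}

In this appendix $c$ and $C$ depend only on $b$. We use the Markov property, the FKG inequality and monotonicity in boundary conditions and fields without further comment. The measure $\P$ is a Gibbs measure with all the symmetries of the lattice. It satisfies the FKG inequality, since it is a mixture of two stochastically ordered measures which do.

Each $\xi^k_x$ is an odd increasing function of $X$. Such functions have nonnegative mean under $\mu_\Lambda^+$, and the product of two of them has nonnegative mean under $\P$. For a set $D$ of delegates we write $\xi_D=\prod_{i\in D}\xi_i$.

For a $k$-district $B$ let $B^*$ be $B$ enlarged by $\lceil b^{k-3}\rceil$ layers of sites on each side. We put
\[
a_k=\mu^+_{B_k(0)^*}(\xi^k_0),\qquad m_k=\mu^+(\xi^k_0).
\]
Then $0\le m_k\le a_k\le\theta_k$. Given the votes outside $B^*$, the delegate of $B$ has a mean in $[-a_k,a_k]$. In particular $\E(\xi^k_x\xi^k_y)\le a_k$ for $|x-y|\ge2$.

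We call a grandchild of $B$ \emph{inner} if it does not touch the border of $B$. \emph{If all inner grandchildren agree, they decide the vote of $B$.} Indeed, a child which is not in a corner has at most $b<n/2$ children at the border, and there are $n-4>n/2$ such children.

\begin{lemma}\label{lem:simple}
We have $a_{k+1}\le na_k$. For $k\ge2$ we have $\frac{1-\theta_k}2\ge\big(\frac{1-a_{k-2}}2\big)^{n^2}$.
\end{lemma}

\begin{proof}
The sum of $n$ signs minus their majority is odd and increasing. The enlarged children lie in the enlarged parent, so the first claim follows. Under $\mu_B^+$ each inner grandchild of $B$ votes $-1$ with probability at least $(1-a_{k-2})/2$. The FKG inequality gives the second claim.
\end{proof}

The next lemma describes how a bias passes through one tier. Its error terms are proportional to the bias, however small that is.

\begin{lemma}\label{lem:step}
Let $\Xi$ be the vote of a $(k+1)$-district $B$, let $\xi_1,\dots,\xi_n$ be the votes of its children, and let $\xi_1$ belong to the central child. Let $\nu=\mu^+$, or $\nu=\mu_\Lambda^+$ with $\Lambda\supset B$. Then
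\begin{align}
\nu(\Xi)&\ge\Big(\frac{1-\theta_k}{2}\Big)^{n}\,\nu(\xi_1),\label{eq:nodrop}\\
\Big|\nu(\Xi)-p\sum_i\nu(\xi_i)\Big|&\le C_0\,\theta_k\sum_i\nu(\xi_i),\label{eq:linear}
\end{align}
where $C_0$ depends only on $b$. Inequality \eqref{eq:linear} also holds with $\nu(f)$ replaced by $\E(fS)$, where $S$ is the sum of the votes in any finite set.
\end{lemma}

\begin{proof}
Color the children like a chessboard, with black corners. The center is then black, and no edge joins two children of the same color. Let $u_i$ be the conditional mean of $\xi_i$ given the votes outside the $i$-th child. It is odd and increasing, and $|u_i|\le\theta_k$.

Given the votes outside the black children, the black delegates are independent. The conditional mean of $\Xi$ is thus $H(u_{\rm black},\xi_{\rm white})$, where $H$ is the multilinear extension of majority. The derivative $\partial H/\partial u_1$ is the probability that the other $n-1$ delegates are tied. Half of these are black, so a tie is possible whatever the white delegates do. Hence $\partial H/\partial u_1\ge\kappa:=((1-\theta_k)/2)^n$ as long as all $|u_i|\le\theta_k$. It follows that $H-\kappa u_1$ is an odd increasing function of $X$. This proves \eqref{eq:nodrop}.

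The multilinear expansion of $\Xi-p\sum\xi_i$ contains only products $\xi_D$ with $|D|\ge3$ odd. For \eqref{eq:linear} it suffices to prove, for such $D$,
\begin{equation}\label{eq:monomial}
|\nu(\xi_D)|\le\theta_k\sum_{i\in D}\nu(\xi_i).
\end{equation}
Choose two children $j,l\in D$ of the same color and let $D'=D\setminus\{j,l\}$. Then $\nu(\xi_D)=\nu(u_ju_l\xi_{D'})$. The measure $\nu$ dominates its image $\bar\nu$ under $X\mapsto-X$. Couple $X\sim\nu$ and $\bar X\sim\bar\nu$ with $X\ge\bar X$, and mark the quantities belonging to $\bar\nu$ and $\bar X$ by a bar. Changing one factor at a time we get
\[
|u_ju_l\xi_{D'}-\bar u_j\bar u_l\bar\xi_{D'}|\le\theta_k\Big((u_j-\bar u_j)+(u_l-\bar u_l)+\sum_{i\in D'}(\xi_i-\bar\xi_i)\Big).
\]
Taking expectations gives \eqref{eq:monomial}.

The same argument applies to the probability measure $\nu$ proportional to $e^{hS}\P$, with $h>0$. Now $u_i$ is computed with the field $h$ and $\bar u_i$ with the field $-h$. We still have $u_i\ge\bar u_i$, and $\theta_k$ is replaced by $\theta_k+O(h)$. Dividing by $h$ and letting $h\downarrow0$ proves the last assertion.
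\end{proof}

To use \eqref{eq:linear} we need $\theta_k$ to be small. A small $a_k$ is a weaker property, since it allows adjacent delegates to be strongly correlated through their common border. The following lemma shows that the hierarchy removes such correlations.

\begin{lemma}\label{lem:key}
For every $\varepsilon>0$ there are $r\in\mathbb N$ and $\delta>0$, depending only on $b$ and $\varepsilon$, such that for $k\ge1$
\[
a_k\le\delta\quad\Longrightarrow\quad\theta_{k+r}\le\varepsilon .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: transmission across a border.} Put $m=(b^2-1)/4$, an even number, and $\rho=2^{-m}\binom{m}{m/2}$. The bound $\binom{2t}t4^{-t}\le(3t+1)^{-1/2}$ gives
\begin{equation}\label{eq:rho}
b\rho^2\le\frac{8b}{3b^2+5}\le\frac34 .
\end{equation}
Let $\Xi$ be the vote of $B=B_{k+1}((0,j))$. Number the rows and columns of its children by $0,\dots,b-1$. Let $Y$ be the sum of the $b$ delegates in the leftmost column $0$, and $Z$ the sum of the others. Thus $Y$ is odd, $Z$ is even, and $\Xi=\sgn(Y+Z)$. We claim that
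\begin{equation}\label{eq:border}
\E(\Xi\, G)\le\rho\,\E(YG)+Ca_k
\end{equation}
for the vote $G$ of any district in the half plane $\{z_1<0\}$.

Let $\tau$ denote the votes outside $V=B^*\cap\{z_1\ge b^k\}$. We first show that
\begin{equation}\label{eq:sperner}
\rho':=\sup_{\tau,\,v}\P(Z=v\mid\tau)\le\rho\,(1+a_k)^m .
\end{equation}
We adapt Erd\H os' solution of the Littlewood--Offord problem \cite{Er}. Consider the $m$ children in the columns $2,4,\dots,b-1$ and the rows $0,2,\dots,b-1$. Their enlargements lie in $V$, are disjoint, and are not joined by edges. Condition on all votes outside these $m$ squares. The configurations inside are then independent.

In the $i$-th square, the law given $\xi_i=1$ dominates the law given $\xi_i=-1$, by FKG. Sample an ordered pair of configurations from these two laws. Then select one of them by an independent sign $\eta_i$ which has the conditional law of $\xi_i$. Given all the pairs, $Z$ is a strictly increasing function of $\eta\in\{-1,1\}^m$. So $\{Z=v\}$ is an antichain, and it has at most $\binom m{m/2}$ points by Sperner's theorem. Each point has probability at most $((1+a_k)/2)^m$. This proves \eqref{eq:sperner}.

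For odd integers $y$ define
\[
\Psi(y,\tau)=\rho'y+\E\big(Z-\sgn(y+Z)\mid\tau\big).
\]
Raising $y$ by $2$ raises $\E(\sgn(y+Z)\mid\tau)$ by $2\,\P(Z=-y-1\mid\tau)\le2\rho'$, so $\Psi$ increases in $y$. It increases in $\tau$ because $v-\sgn(y+v)$ is nondecreasing on the even integers. Both $Y$ and $G$ are functions of $\tau$. Hence $\Psi(Y,\tau)$ is odd and increasing, and $\E(\Psi(Y,\tau)G)\ge0$. This reads
\[
\E(\Xi\,G)\le\rho'\,\E(YG)+\E(ZG).
\]
The enlarged children outside column $0$ do not meet $\{z_1<0\}$, so $\E(ZG)\le na_k$. This proves \eqref{eq:border}.

\emph{Step 2: correlations contract.} Let
\[
\Gamma_k=\sum_{|j|\le1}\E\big(\xi^k_{(-1,0)}\,\xi^k_{(0,j)}\big).
\]
Apply \eqref{eq:border} to each term of $\Gamma_{k+1}$, and then apply its mirror image to the district on the left. We obtain $\rho^2$ times a sum of correlations between $b$ children on the left of the border and $3b$ children on the right, plus an error $Ca_k$. For each child on the left, its three neighbors on the right contribute $\Gamma_k$. Every other pair contributes at most $a_k$. By \eqref{eq:rho},
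\[
\Gamma_{k+1}\le\tfrac34\,\Gamma_k+Ca_k .
\]
We iterate this, using $a_{k+1}\le na_k$ and the lattice symmetries. Any two distinct delegates of tier $k+s$ then have correlation at most
\[
\zeta=3\,(3/4)^s+C_s\,a_k .
\]
For a finite set $D$ of such delegates and $i\in D$, the two functions $\sum_{j\in D\setminus\{i\}}\xi_j\pm\xi_{D\setminus\{i\}}$ are increasing. As in \cite{Ne}, their nonnegative correlation with $\xi_i$ gives
\begin{equation}\label{eq:neariid}
|\E\,\xi_D|\le|D|\,\zeta .
\end{equation}

\emph{Step 3: the border loses its influence.} A $(k+s+t)$-district $B$ consists of $n^t$ districts of tier $k+s$. At most $4b^t$ of them touch its border. Let $\Phi$ be the vote of $B$ when the delegates of these border districts are replaced by $+1$. It is a function of the remaining delegates $\xi_i$, and $\sum\xi_i-\Phi$ is increasing. Since $\mu_B^+$ dominates $\P$,
\[
\theta_{k+s+t}\le\mu_B^+(\Phi)\le\E\,\Phi+\sum_i\mu_B^+(\xi_i)\le\E\,\Phi+n^ta_{k+s}.
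\]
By \eqref{eq:neariid} and multilinear expansion, $\E\,\Phi\le E_0\Phi+C_t\zeta$, where $E_0$ refers to independent fair $\xi_i$.

Now $n-1=2l$ independent signs with means in $[0,1]$ are tied with probability at most $p$. By multilinearity it suffices to check this when $j$ of the means are $1$ and the others are $0$. The probability is then $\binom{2l-j}{l}2^{j-2l}$, which is nonincreasing in $j$. Consequently $0\le H(u)\le p\sum u_i$ on $[0,1]^n$, and $E_0\Phi\le4b^tp^t$ by induction. Altogether
\[
\theta_{k+s+t}\le4(bp)^t+3C_t(3/4)^s+C_{s,t}\,a_k .
\]
Since $bp<1$, we can choose first $t$, then $s$, and then $\delta$.
\end{proof}

The last lemma will be used for $J>J_c$. It rests on the inequality of O'Donnell, Saks, Schramm and Servedio \cite{OSSS}. Let a randomized algorithm compute a $\pm1$-valued function $f$ of independent variables $V_x$, reading $V_x$ with probability $\delta_x$. Then
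\begin{equation}\label{eq:osss}
\operatorname{Var}f\le2\sum_x\delta_x\operatorname{Inf}_x ,
\end{equation}
where $\operatorname{Inf}_x$ is the probability that resampling $V_x$ changes $f$. We combine it with a local modification in the style of \cite{AG}.

\begin{lemma}\label{lem:sharp}
Let $e_k=a_k-m_k$. For $k\ge3$ and $r\ge1$,
\begin{align}
1-m_{k+1}&\le n^2(1-m_k)^2+n\,e_k,\label{eq:square}\\
m_{k+r}&\ge\tanh\big(c\,a_k\,(1-a_{k-2})^{24n^2}e^{cr}\big)-n^re_k.\label{eq:tanh}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: a local model.} Let $U_z$, $z\in\Z^2$, be independent and uniform on $[0,1]$. For finite $\Lambda$ generate $X^\Lambda\sim\mu_\Lambda^+$ in lexicographic order. We set $X^\Lambda_z=1$ if $U_z$ exceeds the conditional probability of $-1$ given the earlier votes, and $X_z^\Lambda=-1$ otherwise. Then $X^\Lambda$ increases with $U$ and decreases with $\Lambda$. The same construction with boundary condition $-1$ gives $\bar X^\Lambda(U)=-X^\Lambda(1-U)\le X^\Lambda(U)$ almost surely.

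Let $g^k_x$ and $\bar g^k_x$ be the values of $\xi^k_x$ on $X^\Lambda$ and $\bar X^\Lambda$ for $\Lambda=B_k(x)^*$. They depend only on $U$ in $B_k(x)^*$. We have $\bar g^k_x\le g^k_x$, with strict inequality with probability $a_k$.

Let $F$ be the $r$-fold iterated majority, so that $\xi^{k+r}_0=F(\xi^k)$. For large $\Lambda$ we have $g^k_x\ge\xi^k_x(X^\Lambda)$, and the two differ with probability at most $e_k/2$. Letting $\Lambda\uparrow\Z^2$ gives
\begin{equation}\label{eq:local}
m_{k+r}\ge\E F(g^k)-n^re_k .
\end{equation}
A majority of the children has at least five members, so it contains two with $|x-y|\ge2$. For such a pair $g^k_x$ and $g^k_y$ are independent. This proves \eqref{eq:square}.

Let $K^-_x$ be the event that $g^{k-2}_y=-1$ for all inner grandchildren $y$ of $B_k(x)$. Let $K_x^+$ be the event that $\bar g^{k-2}_y=1$ for all of them. On $K_x^\pm$ we have $g^k_x=\bar g^k_x=\pm1$. By Harris' inequality each of these events has probability at least
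\[
\kappa=\big((1-a_{k-2})/2\big)^{n^2}.
\]
They depend on $U$ only in a part of $B_k(x)$ which meets no $B_k(x')^*$ with $x'\ne x$.

Give each $x$ an independent coin. Let $\eta_x=g^k_x$ if the coin shows heads, which has probability $t$, and $\eta_x=\bar g^k_x$ otherwise. Put $f=F(\eta)$ and $\psi(t)=\E f$. Then $\psi(1)=-\psi(0)=\E F(g^k)$. Let $V_x$ consist of the coin of $x$ and the $U_z$ with $z\in B_k(x)$. The value $\eta_x$ is an increasing function of the $V_y$ with $|y-x|\le1$.

\emph{Step 2: an algorithm.} We evaluate $F$ recursively. In each district we inspect the children in a uniformly random order and stop as soon as the majority is known.

Fix $x$ with $B_k(x)\subset B_{k+r}(0)$. For $2\le j<r$ let $Q_j$ be the $(k+j)$-district containing $B_k(x)$. The siblings of $Q_j$ have at most $n^3$ inner grandchildren. Their votes, computed from $\eta$, are identically distributed and increasing. By Harris' inequality they all agree with probability at least $2^{-n^3}$. This event depends only on the $V_y$ inside the siblings, so these events are independent for different $j$. If one of them occurs and $Q_j$ is last in the order, then $\eta_x$ is never evaluated. Each $V_y$ is needed for at most nine values $\eta_x$. Hence $\delta_y\le Ce^{-cr}$ for all $y$.

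\emph{Step 3: influences.} Resampling $V_x$ changes $\eta$ only within distance $1$ of $x$. Let $W=\{y:|y-x|\le2\}$. Let $E_x$ be the event that for some $y$ with $|y-x|\le1$ there are signs $(s_v)_{v\in W\setminus\{y\}}$ which, together with the values of $\eta$ outside $W$, make $y$ pivotal for $F$. Then $\operatorname{Inf}_x\le\P(E_x)$.

Condition on $\eta$ outside $W$, and on $E_x$ choose such $y$ and $(s_v)$. The event $\{\bar g^k_y<g^k_y\}$ and the $24$ events $K_v^{s_v}$ are independent of each other and of the conditioning. If they all occur, the coin of $y$ is pivotal for $f$. Therefore
\[
a_k\kappa^{24}\operatorname{Inf}_x\le\sum_{|y-x|\le1}\P(\text{the coin of }y\text{ is pivotal}).
\]
Summing over $x$, and using Russo's formula and \eqref{eq:osss}, we get $\psi'\ge c\,a_k\kappa^{24}e^{cr}(1-\psi^2)$. Integration over $[0,1]$ and \eqref{eq:local} give \eqref{eq:tanh}.
\end{proof}

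\section{Appendix 2: Proofs for Section \ref{sec:block}}

We use the random-cluster representation, see \cite{GrRC}. Let $\phi_\Lambda$ be the random-cluster measure with cluster weight $2$ and edge parameter $1-e^{-2J}$ on the edges meeting $\Lambda$, with $\Lambda^c$ wired. Giving the cluster of $\Lambda^c$ the vote $+1$, and all other clusters independent fair votes, produces $\mu_\Lambda^+$. We allow $\Lambda=\Z^2$, in which case we write $\phi$ and read $\Lambda^c$ as infinity. Giving \emph{all} clusters of $\phi$ independent fair votes produces $\P$.

Let $\Lambda_m=\{-m,\dots,m\}^2$. For a district $B$ let $\mathcal C_B$ be the event that an open circuit in $B^*\setminus B$ surrounds $B$. We use three known facts, valid for $J\in I$ and each $A\ge1$.
\begin{enumerate}
\item[(F1)] If $B$ has side $L\le AR$, then $\phi_\Lambda(\mathcal C_B)\ge c$ for all $\Lambda\supset B^*$, and $\phi_{B^*}(B\lr(B^*)^c)\le1-c$.
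\item[(F2)] $\mu^+_{\Lambda_m}(X_0)\asymp m^{-1/8}$ for $1\le m\le AR$.
\item[(F3)] If $J<J_c$, then $\phi_{\Lambda_{2m}}(\Lambda_m\lr\Lambda_{2m}^c)\le Ce^{-cm/R}$ for all $m\geq1$. If $J>J_c$, the same bound holds for the $\phi$-probability of a dual path from $\Lambda_m$ to $\Lambda_{2m}^c$.
\end{enumerate}
At $J_c$, (F1) and (F2) are the crossing estimates and the one-arm estimate of \cite{DHN}. Their stability below the characteristic length, and the exponential decay beyond it, are in \cite{DM}; see also \cite{DGP}. By \cite{DM} that length is comparable to the correlation length, which is of order $R$ by the exact solution \cite{MW}.

Let $B$ have side $L$ and let $\Lambda\supset B^*$. Then (F3) gives
\begin{align}
\phi_\Lambda(B\lr\Lambda^c)&\le Ce^{-c\operatorname{dist}(B,\Lambda^c)/R}&&(J<J_c),\label{eq:sub}\\
\phi(\mathcal C_B,\ B\lr\infty)&\ge1-Ce^{-cL/R}&&(J>J_c).\label{eq:super}
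\end{align}
For \eqref{eq:sub}, cover $B$ by boundedly many squares whose side is comparable to $\operatorname{dist}(B,\Lambda^c)$. If the event in \eqref{eq:super} fails, then a dual path crosses $B^*\setminus B$ or a dual circuit surrounds $B$. The first case is handled by a similar covering, and the second by summing over dyadic scales.

\begin{lemma}\label{lem:circuit}
Let $f,g$ be odd increasing functions of the votes in a district $B$, and let $\Lambda\supset B^*$. Then
\begin{gather}
\phi_\Lambda(\mathcal C_B,\ B\lr\Lambda^c)\;\mu^+_{B^*}(f)\le\mu^+_\Lambda(f)\le\phi_\Lambda(B\lr\Lambda^c)\,\max|f|,\label{eq:one}\\
\E(fg)\ge\phi(\mathcal C_B)\,\mu^+_{B^*}(f)\,\mu^+_{B^*}(g).\label{eq:two}
\end{gather}
If $B\subset B'$ are districts with sides $L\le L'\le AR$, then
\begin{equation}\label{eq:transfer}
\mu^+_{B'^*}(f)\ge c\,(L/L')^{1/8}\,\mu^+_{B^*}(f).
\end{equation}
\end{lemma}

\begin{proof}
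This is the usual argument with an outermost circuit. Under $\mu_\Lambda^+$, the mean of $f$ given the edges is nonnegative, and it vanishes unless $B\lr\Lambda^c$. This gives the upper bound in \eqref{eq:one}.

On $\mathcal C_B$, condition on the outermost open circuit in $B^*\setminus B$ around $B$ and on the edges outside it. If this circuit is connected to $\Lambda^c$, which holds whenever $B\lr\Lambda^c$, the votes in its interior $D$ have the law $\mu_D^+$. Since $B\subset D\subset B^*$, we have $\mu_D^+(f)\ge\mu^+_{B^*}(f)\ge0$. This gives the lower bound.

Under $\P$, the mean of $fg$ given the edges is nonnegative by Harris' inequality. Given the outermost circuit, the even function $fg$ has mean $\mu_D^+(fg)\ge\mu_D^+(f)\mu_D^+(g)$. This proves \eqref{eq:two}.

Finally let $\Lambda=B'^*$ and let $z$ be the center of $B$. The event $B\lr\Lambda^c$ does not depend on the edges inside $B$. Conditioning on all other edges and using (F2) twice, we get
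\[
c\,L'^{-1/8}\le\phi_\Lambda(z\lr\Lambda^c)\le C\,L^{-1/8}\,\phi_\Lambda(B\lr\Lambda^c).
\]
Now \eqref{eq:transfer} follows from \eqref{eq:one}, (F1) and the FKG inequality for $\phi_\Lambda$.
\end{proof}

We come to the central estimate.

\begin{lemma}\label{lem:window}
If $b^K\le AR$, then $c\le a_K\le\theta_K\le1-c$.
\end{lemma}

\begin{proof}
All tiers in this proof are at most $K$. By \eqref{eq:one} and (F1) we have $a_k\le1-c$. Lemma \ref{lem:simple} gives $\theta_k\le1-c$ for $k\ge2$, and for $k<2$ this is clear since $J\in I$. By \eqref{eq:nodrop} and \eqref{eq:transfer} there is a $c_1\in(0,1)$ with
\begin{equation}\label{eq:c1}
a_{k+1}\ge c_1a_k .
\end{equation}

By \eqref{eq:lambda} we can choose $\varepsilon>0$ with $\lambda':=n(p-C_0\varepsilon)>b^{1/8}$. Take $r$ and $\delta$ from Lemma \ref{lem:key}. Let $c_2$ be the constant in \eqref{eq:transfer}, and choose $t$ so large that
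\[
c_2\,c_1^{\,r}\,(\lambda'b^{-1/8})^t\ge1 .
\]
Put $T=r+t$ and let $1\le k\le K-T$.

Suppose first that $a_k\le\delta n^{-t}$. Then $a_j\le\delta$ for $k\le j\le k+t$, and so $\theta_j\le\varepsilon$ for $k+r\le j\le k+T$. Let $B=B_{k+T}(0)$ and $\nu=\mu^+_{B^*}$. We apply \eqref{eq:linear} in $t$ consecutive tiers, then \eqref{eq:transfer}, and then \eqref{eq:c1}:
\[
a_{k+T}\ge(p-C_0\varepsilon)^t\sum_{x:\,B_{k+r}(x)\subset B}\nu(\xi^{k+r}_x)\ge c_2\,(\lambda'b^{-1/8})^t\,a_{k+r}\ge a_k .
\]
If instead $a_k>\delta n^{-t}$, then $a_{k+T}\ge c_1^T\delta n^{-t}$ by \eqref{eq:c1}. In both cases
\[
a_{k+T}\ge\min\big(a_k,\ c_1^T\delta n^{-t}\big).
\]
For $k\le T$ we have $a_k\ge c_1^Ta_0\ge c$ by (F2). The lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:flow} (1)]
It remains to prove \eqref{eq:twopoint}. Let $d=|x-y|$ and choose $j$ with $d<b^j\le bd$. After a translation by a vector in $L\Z^2$, both $k$-districts lie in one $(k+j)$-district. We apply \eqref{eq:two} in that district and then \eqref{eq:transfer}. This gives $\E(\xi^k_x\xi^k_y)\ge c\,b^{-j/4}a_k^2\ge c\,d^{-1/4}$.

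For the upper bound we may assume $d\ge8$. Let $z$ be the center of $B=B_k(x)$ and put $\Lambda=z+\Lambda_{\lfloor dL/4\rfloor}$. Conditioning on the votes outside $\Lambda$ and outside the corresponding square for $y$, we obtain
\[
\E(\xi^k_x\xi^k_y)\le\mu_\Lambda^+(\xi^k_x)^2\le\phi_\Lambda(B\lr\Lambda^c)^2 .
\]
The lower bound in \eqref{eq:one} for $f=X_z$, together with (F1), FKG and (F2), gives
\[
\phi_\Lambda(B\lr\Lambda^c)\le C\,\mu_\Lambda^+(X_z)/\mu^+_{B^*}(X_z)\le Cd^{-1/8}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:flow} (2)]
Fix $\varepsilon>0$ with $C_0\varepsilon\le p/2$ and $b(p+C_0\varepsilon)<1$. By \eqref{eq:sub} and \eqref{eq:one} we have $a_k\le Ce^{-cb^k/R}$. Lemma \ref{lem:key} therefore yields an $A\ge1$ such that $\theta_k\le\varepsilon$ whenever $b^k\ge AR$. Let $k_0$ be the first $k$ with $b^k\ge AR$, so that $b^{k_0}\asymp R$.

Let $K\ge k_0$ and $\nu=\mu^+_{B_K(0)}$. By \eqref{eq:sub}, the delegate of a $k_0$-district which is $d$ districts away from the border of $B_K(0)$ has $\nu$-mean at most $Ce^{-cd}$. These means add up to at most $Cb^{K-k_0}$. Hence \eqref{eq:linear} gives
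\[
\theta_K\le C\,b^{K-k_0}\prod_{k=k_0}^{K-1}(p+C_0\theta_k).
\]
By the choice of $\varepsilon$ the right side decays geometrically. So
\begin{equation}\label{eq:summable}
\sum_{k\ge k_0}\theta_k\le C .
\end{equation}
Inserting this into the product, we find $\theta_K\le C(bp)^{K-k_0}\le C(R/b^K)^{1-2\gamma}$. For $R\le b^K<AR$ the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:flow} (3)]
We may assume $\varepsilon\le1/(2n^2)$. By \eqref{eq:super} and \eqref{eq:one},
\[
e_k=a_k-m_k\le C\,e^{-cb^k/R}\,a_k .
\]
Choose $A_0\ge b^3$ such that $e_k\le\varepsilon a_k/(2n)$ whenever $b^k\ge A_0R$. Let $k_0$ be the first $k$ with $b^k\ge A_0R$. By \eqref{eq:square}, once $m_k\ge1-\varepsilon$ holds for some $k\ge k_0$, it holds for all later $k$. We have to show that this happens after a bounded number of tiers.

Suppose that $m_j<1-\varepsilon$ for $k_0\le j\le k_0+s$, where $s\ge2$. Then $a_j\le1-\varepsilon/2$ for these $j$. By Lemma \ref{lem:simple} and \eqref{eq:nodrop}, we have $m_{j+1}\ge c\,m_j$ for $k_0+2\le j\le k_0+s$. Lemma \ref{lem:window} gives $m_{k_0+2}\ge a_{k_0+2}/2\ge c$. So $a_k\ge m_k\ge c_3^{\,s}$ for $k=k_0+s$, with $c_3>0$ independent of $s$ and $J$. Now \eqref{eq:tanh} with $r=Ms$ yields
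\[
m_{k_0+s+Ms}\ge\tanh\big(c\,c_3^{\,s}\,e^{cMs}\big)-C\,n^{Ms}e^{-cb^s}.
\]
Fix an integer $M$ with $c_3e^{cM}>1$. The right side then exceeds $1-\varepsilon$ for some $s$ which does not depend on $J$.
\end{proof}

\section{Appendix 3: Proofs for Section \ref{sec:weights}}

\begin{proof}[Proof of Theorem \ref{th:weights}]
Condition on the votes outside two separated squares around $z$ and $z'$. By (F2) and monotonicity, $\E(X_zX_{z'})\le C\min(1+|z-z'|,R)^{-1/4}$. Summation gives, for all $J\in I$,
\begin{equation}\label{eq:var}
w_k\le\E|S_k|\le(\E S_k^2)^{1/2}\le C\,L^2\min(L,R)^{-1/8}.
\end{equation}

\emph{The range $L\le AR$, for any fixed $A$.} By (F2) we have $\mu^+_{B_k(0)^*}(S_k)\ge cL^{15/8}$. So \eqref{eq:two}, (F1) and Lemma \ref{lem:window} give $w_k\ge cL^{15/8}$. With \eqref{eq:var} we get $w_k\asymp L^{15/8}$. For $R\le L\le AR$ this agrees with the other two formulas of the theorem.

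\emph{The range $J>J_c$, $L\ge AR$.} For large $A$, Theorem \ref{th:flow} (3) gives $m_k\ge1/2$. Onsager's formula \cite{MW} gives $m^*\asymp R^{-1/8}$. By symmetry and FKG,
\begin{equation}\label{eq:ordered}
w_k=\mu^+(\xi^k_0S_k)\ge m_k\,m^*N .
\end{equation}
This matches the upper bound \eqref{eq:var}.

\emph{The range $J<J_c$, $L\ge AR$.} Take $A$ and $k_0$ from the proof of Theorem \ref{th:flow} (2). For $k_0\le j\le k$ let
\[
W_{j,k}=\sum_{x:\,B_j(x)\subset B_k(0)}\E(\xi^j_x\,S_k).
\]
Then $W_{k,k}=w_k$, and the last assertion of Lemma \ref{lem:step} gives
\begin{equation}\label{eq:product}
\prod_{i=j}^{k-1}\Big(1-\frac{C_0\theta_i}p\Big)\le\frac{w_k}{p^{k-j}\,W_{j,k}}\le\prod_{i=j}^{k-1}\Big(1+\frac{C_0\theta_i}p\Big).
\end{equation}
By \eqref{eq:summable} and $C_0\theta_i\le p/2$, we obtain $w_k\asymp p^{k-k_0}W_{k_0,k}$.

Let $S(y)$ be the sum of the votes in $B_{k_0}(y)$. Conditioning on the votes outside a square around $B_{k_0}(x)$ which avoids $B_{k_0}(y)$, and using \eqref{eq:sub} and \eqref{eq:var}, we get
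\begin{equation}\label{eq:far}
0\le\E\big(\xi^{k_0}_xS(y)\big)\le Ce^{-c|x-y|}\,\E|S_{k_0}|\le Ce^{-c|x-y|}R^{15/8}.
\end{equation}
For $|x-y|\le1$ no conditioning is needed. For $y=x$ the expectation is $w_{k_0}\asymp R^{15/8}$. Hence $W_{k_0,k}\asymp n^{k-k_0}R^{15/8}$, and
\[
w_k\asymp\lambda^{k-k_0}R^{15/8}\asymp R^{15/8}(L/R)^{2\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
(1) Fix $j\ge k_0$. As in \eqref{eq:far}, the sum $\chi_j=\sum_z\E(\xi^j_0X_z)$ is finite. By translation invariance $W_{j,k}/n^{k-j}\to\chi_j$ as $k\to\infty$. By \eqref{eq:product}, the upper and lower limits of $w_k/\lambda^k$ have a ratio of at most
\[
\prod_{i\ge j}\frac{p+C_0\theta_i}{p-C_0\theta_i}.
\]
This tends to $1$ as $j\to\infty$. So $w_k/\lambda^k=w_k/N^\gamma$ converges, and the limit is finite and positive by Theorem \ref{th:weights}.

Given the clusters, $S_k$ is a sum of independent fair signs with positive integer coefficients which add up to $N$. Khintchine's inequality gives $\E|S_k|\ge c\sqrt N$. Since $\gamma<1/2$, we conclude that $w_k/\E|S_k|\to0$.

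(2) By Theorem \ref{th:weights} and \eqref{eq:var}, the numbers $w_k$, $\E|S_k|$ and $(\E S_k^2)^{1/2}$ are all of order $L^{15/8}$. This gives the lower bound. By the Paley--Zygmund inequality and symmetry it also gives $\P(S_k\ge cL^{15/8})\ge c$ for all $k$.

For the upper bound we use the identity
\begin{equation}\label{eq:loss}
\E|S_k|-w_k=2\,\E\big(|S_k|\,;\ \xi^k_0\ne\sgn S_k\big).
\end{equation}
Let $B'$ be a child of $B_k(0)$, and for $j<k$ divide it into its $n^j$ districts of tier $k-1-j$. Let $E$ be the increasing event that the sum of the votes in each of them is at least $c(b^{k-1-j})^{15/8}$. By FKG, $\P(E)\ge c^{n^j}$. On $E$ the votes in $B'$ add up to at least $c\,b^{j/8}L^{15/8}$.

Given $E$, all the other children vote $-1$ with probability at least $((1-\theta_{k-1})/2)^{n-1}$. This is at least a constant $\kappa>0$ independent of $j$ and $k$. Let $S'$ be the sum of the votes in $B_k(0)\setminus B'$. By FKG and Chebyshev's inequality,
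\[
\P(S'\le-ML^{15/8}\mid E)\le C/M^2\le\kappa/2
\]
for a suitable $M$, again independent of $j$ and $k$. Now fix $j$ with $c\,b^{j/8}\ge M+1$. For $k>j$ we obtain
\[
\P\big(\xi^k_0=-1,\ S_k\ge L^{15/8}\big)\ge\tfrac12\,\kappa\,\P(E),
\]
and \eqref{eq:loss} gives the claim. For each of the finitely many $k$ with $2\le k\le j$, the right side of \eqref{eq:loss} is positive, because $((n+1)/2)^k<N/2$ suitably placed voters can decide $\xi^k_0$.

(3) The measure $\mu^+$ is ergodic, so $\E|S_k|/N\to m^*$. Since $m_k\to1$, the claim follows from \eqref{eq:ordered} and $w_k\le\E|S_k|$.
\end{proof}

\end{document}
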